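# Adaptive Fast Sliding Mode Control That Is as Smooth as the Disturbance, with Application to a 3-DOF Helicopter

Claude

*Autonomous unpublished manuscript*

**Abstract.** This paper constructs an output-feedback sliding mode controller whose control signal is as smooth as the disturbance it rejects. The plant is a chain of $r$ integrators with known input gain and a matched, locally Lipschitz disturbance $d$. The controller is autonomous and finite-dimensional, and its right-hand side is locally bounded. Without measurement noise, along every Filippov solution and for every $k=1,\dots,\infty$, the control is $C^k$ wherever $d$ is $C^k$. This includes the instants at which sliding begins and those at which it is lost for lack of gain. If the gain exceeds a fixed multiple of $\sup|\dot d|$, convergence is exact after a time logarithmic in the initial error. If $\dot d$ has an unknown bound, an adaptive version converges with bounded gain, and does so in finite time when $\dot d$ is also uniformly continuous. With a sufficient constant gain, small noise produces the usual accuracy orders of higher-order sliding modes. The results are applied to the elevation and pitch channels of a 3-DOF helicopter.

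**Index Terms.** Smooth sliding mode control, adaptive gain, finite-time convergence, disturbance observer, 3-DOF helicopter.

## I. Introduction

The attitude loops of a small helicopter must reject disturbances of unknown size, and their commands go to motors or inner loops that cannot follow abrupt changes. Working with the 3-DOF laboratory helicopter, Wang, Li, He and Gao [1] asked for one algorithm with three properties: fast finite-time convergence, adaptation to the disturbance, and smoothness.

The super-twisting algorithm [2] rejects Lipschitz disturbances exactly with a continuous control. Linear terms accelerate it [3], and its gains can be adapted [4]. Smooth second-order sliding modes [5] replace its sign term by a fractional power, and [1] combines these modifications. Two gaps remain. First, the algorithm of [1] can keep its sliding variable $s$ at zero only while the disturbance is constant. Second, its control contains $|s|^{(m-1)/m}\operatorname{sign}s$, which is not even Lipschitz in time when $s$ crosses zero.

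Other methods give partial smoothness. Adding $k$ integrators in front of a higher-order sliding mode controller bounds $k$ derivatives of the control [6], [7]. The order then grows with $k$, and rougher disturbances can no longer be rejected. The optimal exact differentiator of [8] has a Lipschitz output. Prescribed-time feedback [9] arrives flatly at one preset instant, but its gain is unbounded there. With known bounds, one can also wait for an exact observer to converge and then fade its estimate in. This does not help when the bound is unknown or exceeded, since sliding can then be lost and regained at instants chosen by the disturbance.

We know of no earlier finite-dimensional exact controller with locally bounded right-hand side that preserves all orders of smoothness through these events. The contributions of this paper are as follows.

1. For every relative degree $r$, one output-feedback controller with $r+2$ states produces a $C^k$ control wherever the disturbance is $C^k$, for all $k$ and every value of its gain. With sufficient gain, it rejects Lipschitz disturbances exactly and converges fast in the sense of [1] (Theorem 1).
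2. An adaptive version with $2r+5$ states has the same smoothness. It converges with bounded gain when $\dot d$ is bounded, and in finite time when $\dot d$ is also uniformly continuous (Theorem 2).
3. The construction yields an equally smooth disturbance observer (Theorem 3). The constant-gain controller keeps the noise accuracy orders of [6] (Theorem 4).

The controller is a linear high-gain law inside a boundary layer whose width is a state. Its ingredients have precedents. Time-varying boundary layers go back to [10]. Enlarging a scale on saturation is the idea of zooming quantizers [11] and of input-constrained funnel control [12]. The matrix inequalities come from dynamic high-gain scaling [13], and exactness through a vanishing adaptive time scale appears in [14]. What is new here is a layer that closes completely and reopens flatly, together with the proof that these transitions cost no derivative.

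Section II states the problem and proves the main proposition. Section III designs the controllers and the observer. Section IV treats noise and the helicopter, and Section V concludes.

*Notation:* $|\cdot|$ is the Euclidean norm, $\mathbf e_i$ is a coordinate vector, and $\ln^+=\max(\ln,0)$. For diagonal $D$, $\omega^D=\operatorname{diag}(\omega^{D_{ii}})$. Solutions are understood in the sense of Filippov [15], and differential inequalities hold almost everywhere.

## II. Problem Formulation and Preliminaries

### A. The dynamics and the control objective

The elevation $\alpha$ and pitch $\beta$ of the helicopter satisfy [1]

$$J_\alpha\ddot\alpha=L_au_1\cos\beta-mg_0L_a\cos\alpha+J_\alpha d_1,\qquad J_\beta\ddot\beta=L_hu_2+J_\beta d_2. \tag{1}$$

Here $u_1=K_f(V_f+V_b)$ and $u_2=K_f(V_f-V_b)$, where $V_f,V_b$ are the motor voltages. The terms $d_1,d_2$ are lumped disturbances, and the coefficients are known positive constants. Given references $\alpha_d,\beta_d$, put

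$$u_1=\frac{J_\alpha(u_\alpha+\ddot\alpha_d)/L_a+mg_0\cos\alpha}{\cos\beta},\qquad u_2=\frac{J_\beta(u_\beta+\ddot\beta_d)}{L_h}. \tag{2}$$

Each tracking error then obeys the case $r=2$ of

$$y^{(r)}=u+d(t). \tag{3}$$

We treat every $r\ge1$, measure only $y$, and write $n=r+1$.

**Assumption 1.** The disturbance $d$ is locally Lipschitz on $[0,\infty)$.

This is assumed throughout. Global bounds on $\dot d$ are needed only for convergence and are stated where they are used.

### B. Definitions and lemmas

**Definition 1.** A controller *preserves regularity* if the following holds along every solution. Whenever $d$ is $C^k$ on a relatively open interval of $[0,\infty)$, with $1\le k\le\infty$, the control and all controller states are $C^k$ on that interval.

An exact controller can do no better, because eventually $u=-d$. Nor can it preserve analyticity: an analytic $y$ that is eventually zero is identically zero.

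The first lemma shows that no choice of static nonlinearities in the super-twisting structure meets the objective.

**Lemma 1.** *Let $r=1$, $d=0$, $u=-\varphi_1(y)-v$ and $\dot v=\varphi_2(y)$. Suppose that $\varphi_1$ is continuous, and that $\varphi_2$ is locally bounded and continuous away from $0$. If $u$ is $C^2$ along every solution, then no solution with $y\not\equiv0$ has $y\equiv0$ after a finite time.*

*Proof.* Take two solutions that cross $y=0$ with different positive speeds. Near the crossing, their speeds are $C^2$ functions $w_1(y),w_2(y)$. For $y\neq0$, the integrator state along either solution is a $C^1$ function of $y$. Hence so is $\varphi_1$, and $w_i'=-\varphi_1'-\varphi_2/w_i$. Therefore

$$\varphi_2=\frac{w_2'-w_1'}{1/w_1-1/w_2},\qquad \varphi_1'=-w_1'-\frac{\varphi_2}{w_1}\qquad(y\ne0).$$

Both expressions extend to $C^1$ functions at $0$. The Filippov field is thus single-valued and Lipschitz near $y=0$. By backward uniqueness, no other solution reaches an equilibrium there in finite time. ∎

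Let $J_m$ be the $m\times m$ shift matrix, $(J_mx)_i=x_{i+1}$. Put $D_o=\operatorname{diag}(n,\dots,1)$ and $D_c=\operatorname{diag}(n,\dots,2)$. Inequalities of the following type are known [13]; a short proof is included.

**Lemma 2.** *There are $l\in\mathbb R^n$, $K\in\mathbb R^r$ and $P_o,P_c>0$ such that $A_o=J_n-l\mathbf e_1^T$ and $A_c=J_r-\mathbf e_rK^T$ satisfy*

$$P_*A_*+A_*^TP_*<0,\qquad P_*D_*+D_*P_*>0,\qquad *\in\{o,c\}.$$

*Proof.* For $x\in\mathbb R^m$ with $m\le n$, let $q(s)=\sum_i x_i(-s)^{i-1}/(i-1)!$ and $f(s)=(1+s)^{-2n}$. Define $B_m>0$ by $x^TB_mx=\int_0^\infty fq^2\,ds$. The matrices $J_m$ and $E=\operatorname{diag}(0,\dots,m-1)$ act on $q$ as $-d/ds$ and $s\,d/ds$. Integration by parts gives

$$2x^TB_mJ_mx=x_1^2+\int_0^\infty f'q^2\,ds,\qquad 2x^TB_mEx=-\int_0^\infty(f+sf')q^2\,ds.$$

Since $f'<0$, the matrix $F_m=J_m-B_m^{-1}\mathbf e_1\mathbf e_1^T$ satisfies $x^TB_mF_mx<0$ for $x\neq0$. Since $-2nf<sf'\le0$, the forms $x^TB_m(nI-E)x$ and $x^TB_m(2I+E)x$ are positive definite.

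Take $A_o=F_n$ and $P_o=B_n$. With $\Pi$ the matrix that reverses the coordinates, take $A_c=\Pi F_r^T\Pi$ and $P_c=\Pi B_r^{-1}\Pi$. The inequalities for $*=c$ follow by congruence, because $D_c=\Pi(2I+E)\Pi$. ∎

**Lemma 3.** *Let $\omega\ge0$ be Lipschitz near $t_0$, with $\omega(t_0)=0$ and $\dot\omega\ge-g(\omega)$, where $g$ is continuous and $g(0)=0$. Let $W\ge0$ be locally Lipschitz on $\Omega=\{\omega>0\}$. Suppose that near $t_0$ the function $\omega^\mu W$ is bounded and*

$$\omega\dot W\le-(a+\mu\dot\omega)W+c$$

*for constants $a>0$ and $\mu,c\ge0$. Then $\limsup W\le2c/a$ as $t\to t_0$ within $\Omega$.*

*Proof.* Work on an interval about $t_0$ where $\mu g(\omega)\le a/2$. The function $V=\omega^\mu(W-2c/a)$ is bounded and satisfies $\omega\dot V\le-aV$. Since $\omega$ is Lipschitz, $\int dt/\omega$ diverges at each zero of $\omega$. Hence $V\le0$ on every component of $\Omega$ whose left endpoint is such a zero.

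There is at most one other component, and it matters only if it ends at $t_0$. On it, $\omega\dot W\le-aW/2+c$, and the divergence of $\int^{t_0}dt/\omega$ gives the claim. ∎

**Lemma 4.** *Let $Z$ be a closed subset of an interval, and let $f$ be $C^j$ off $Z$. If $f,\dot f,\dots,f^{(j)}$ tend to zero at every point of $Z$, then the extension of $f$ by zero is $C^j$, and these derivatives vanish on $Z$.*

*Proof.* Let $j\geq1$, $t_0\in Z$ and $t\notin Z$. Apply the mean value inequality between $t$ and the first point of $Z$ met on the way from $t$ to $t_0$. It gives $f(t)=o(|t-t_0|)$. Thus the extension is $C^1$ with zero derivative on $Z$. Repeat for the derivatives. ∎

### C. A new proposition

All error systems below are built from matrices $A_0,G,H,D$ and a vector $b$. With $A=A_0-G$ and $h=-A^{-1}b$, they have the following properties.

- **(H1)** $D$ is diagonal with positive integer entries, and $D_{11}=n$. Exactly one entry equals $1$, and $b$ is the corresponding coordinate vector. Moreover, $\omega^{I-D}A_0\omega^D=A_0$ for $\omega>0$. In particular, $b^TA_0=0$.
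- **(H2)** Some coordinates, including the first, are called *measured*. The vector $H\theta$ is an invertible linear function of the measured coordinates, and $G\theta$ depends only on them. Also, $|b^TG\theta|\le|H\theta|$ and $|Hh|=1$.
- **(H3)** For some inner product, $\langle\theta,A\theta\rangle<0$ and $\langle\theta,D\theta\rangle>0$ whenever $\theta\ne0$.

We write $\|\cdot\|$ for the norm of this inner product and for the induced operator norms.

Let $S$ be the smooth step function that equals $0$ on $(-\infty,0]$, equals $1$ on $[1,\infty)$, and equals $e^{-1/s}/(e^{-1/s}+e^{-1/(1-s)})$ in between. Define

$$\rho(s)=R\,S\!\left(\frac{s-1}{\Lambda-1}\right),\qquad g(\omega)=\gamma\,\omega(2-\ln\omega)^2,\qquad \psi(\omega)=1-S(2\omega-1), \tag{4}$$

with $g(0)=0$. Every positive power of $\rho$ is $C^\infty$, and $0\le g\le4\gamma$ on $[0,1]$. Let $\chi:[0,\infty)\to[0,1]$ be any $C^\infty$ function such that $\chi=1$ on $[0,\Lambda]$ and $s\chi(s)$ is bounded.

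Choose, in this order, $a>0$ small, $R$ large, $\gamma>0$ small, $\Lambda>1$ large and $\Gamma\ge1$ large, so that

$$\begin{gathered}\langle\theta,A\theta\rangle\le-4a\|\theta\|^2,\qquad R\langle\theta,D\theta\rangle\ge\|G\|\|\theta\|^2,\qquad4\gamma\|D\|\le a,\\ \|H\|\left(\frac{\|Gh\|}{R}+\|Dh\|\right)\rho(s)\le a\max(s-1,0),\qquad \Gamma\ge\frac{2\|H\|\|b\|}{3a}.\end{gathered} \tag{5}$$

One choice can serve finitely many sets of matrices at once.

For a locally bounded measurable $p(t)$ and a continuous $M(t)>0$, consider

$$\begin{aligned}\dot x&=A_0x+bp-\chi(|\zeta|)\,\omega^{D-I}G\theta, &\theta&=\omega^{-D}x,\\ \dot\omega&=\rho(|\zeta|)-g(\omega),&\zeta&=\psi(\omega)H\theta/M,\end{aligned} \tag{6}$$

with arbitrary $x(0)$ and $0<\omega(0)\le1$. Along a solution, we abbreviate $\rho(|\zeta|)$, $\chi(|\zeta|)$ and $g(\omega)$ to $\rho$, $\chi$ and $g$. A measurement error $\nu(t)$ is modelled by using $\theta^\nu=\omega^{-D}(x+\nu\mathbf e_1)$ in place of $\theta$ in $G\theta$ and $\zeta$. Unless stated otherwise, $\nu=0$.

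For $\omega\le1/2$, the term $\chi G\theta^\nu$ is bounded by a constant times $M$, so the right-hand side is locally bounded. Extend it to $\omega<0$ by using $|\omega|$ and setting $g=0$. Filippov solutions then exist locally and satisfy $0\le\omega\le1$. Put

$$\Omega=\{t:\omega(t)>0\},\qquad Z=\{t:\omega(t)=0\}.$$

At almost every time in $Z$ we have $\dot\omega=0$. Since $\rho\ge0$, the Filippov velocity at such a time is a convex combination of limits along which $\rho\to0$, that is, $\limsup|\zeta|\le1$. Also, $\omega^{D-I}\to bb^T$ as $\omega\to0$. Therefore, almost everywhere on $Z$, the measured coordinates of $x+\nu\mathbf e_1$ vanish and

$$\dot\omega=0,\qquad \dot x=A_0x+b(p-v)\quad\text{with }|v|\le M. \tag{7}$$

We accordingly set $\rho=0$ on $Z$. On $\Omega$, with $\nu=0$,

$$\omega\dot\theta=(A_0-\chi G-\dot\omega D)\theta+bp. \tag{8}$$

By (5), whenever $\chi=1$, or $\rho=R$ and $0\le\chi\le1$,

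$$\langle w,(A_0-\chi G-\dot\omega D)w\rangle\le-3a\|w\|^2\quad\text{for all }w. \tag{9}$$

By construction, one of these alternatives always holds. In particular, $1-\chi\le\rho/R$.

The next lemma controls the state where the scaling by $\omega$ degenerates.

**Lemma 5.** *There are $\lambda_0\in(0,1]$ and $C$, depending only on the design, with the following property. If $0<\lambda\le\lambda_0$ and $|\nu|\le M\lambda^n$, then $\theta_\lambda=(\omega+\lambda)^{-D}x$ satisfies*

$$(\omega+\lambda)\frac{d}{dt}\|\theta_\lambda\|\le-2a\|\theta_\lambda\|+C(M+|p|). \tag{10}$$

*Proof.* On $\Omega$,

$$(\omega+\lambda)\dot\theta_\lambda=(A_0-\dot\omega D)\theta_\lambda+bp-\chi\left(\frac{\omega}{\omega+\lambda}\right)^{D-I}G\theta^\nu.$$

If $\omega\ge1/2$, the last term equals $-\chi G\theta_\lambda+O(\lambda\|\theta_\lambda\|+M)$. Then (9) gives (10) for small $\lambda_0$.

If $\omega<1/2$, the last term is $O(M)$. When $|\zeta|\ge\Lambda$, we have $\rho=R$ and use (9) with $0$ in place of $\chi$. When $|\zeta|<\Lambda$, the measured coordinates of $\theta^\nu$, and hence those of $\theta_\lambda$, are $O(M)$. Thus $A_0\theta_\lambda=A\theta_\lambda+O(M)$, and we use (9) with $\chi=1$.

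Almost everywhere on $Z$, the measured coordinates of $\theta_\lambda$ are again $O(M)$, and the last argument applies to (7). ∎

**Proposition 1.** *Assume (H1)–(H3) and (5). Every solution of (6) exists on $[0,\infty)$ and has $x=0$ on $Z$. Moreover, the following statements hold.*

*(i) If $|p|\le\delta$ on $[t_1,\infty)$, then*

$$\|\theta(t)\|\le\|\theta(t_1)\|e^{-3a(t-t_1)}+\frac{\Gamma\delta}{2\|H\|}\qquad(t\in\Omega,\ t\ge t_1). \tag{11}$$

*If also $M(t)\ge M_1\ge\Gamma\delta$ there, with $M_1>0$, then $\omega=0$ and $x=0$ for all*

$$t\ge t_1+\frac1{3a}\ln^+\frac{2\|H\|\|\theta(t_1)\|}{M_1}+\frac1{2\gamma}. \tag{12}$$

*The terms containing $\theta(t_1)$ are omitted if $t_1\in Z$.*

*(ii) Let $p$ and $M$ be $C^j$, with $0\le j<\infty$, on a relatively open interval $\mathcal I$. Extend $\theta$ to $Z\cap\mathcal I$ by $\theta=hp$. Then $|p|\le M$ on $Z\cap\mathcal I$, and*

$$\theta\in C^j(\mathcal I),\qquad \omega,\ x,\ \omega\theta\in C^{j+1}(\mathcal I).$$

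*Proof.* Lemma 5 bounds $\theta_\lambda$ on bounded time intervals, uniformly in $\lambda$. This excludes finite escape. Letting $\lambda\to0$ shows that $x=0$ on $Z$ and that $\theta$ is bounded on bounded subsets of $\Omega$.

(i) By (8) and (9),

$$\omega\frac{d}{dt}\|\theta\|\le-3a\|\theta\|+\|b\|\delta.$$

On the component of $\Omega$ containing $t_1$, this gives (11), since $\omega\le1$. On a later component, $\theta$ is bounded near the left endpoint and $\int dt/\omega$ diverges there. So (11) holds without its first term.

After the time given by the first two terms of (12), estimate (11) yields $|\zeta|\le1$. Then $\dot\omega=-g(\omega)$. While $\omega>0$, the quantity $1/(2-\ln\omega)\le1/2$ decreases at rate $\gamma$. This proves (12).

(ii) On $\Omega\cap\mathcal I$, ordinary differential equation theory gives $x,\omega,\theta\in C^{j+1}$. It remains to study a point $t_0\in Z\cap\mathcal I$. Note that $t_0>0$, and that $\psi(\omega)=1$ near $t_0$. Write $p_0=p(t_0)$ and $M_0=M(t_0)$. Limits and order symbols refer to $t\to t_0$ within $\Omega$.

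**Step 1: $|p_0|\le M_0$.** Put $w=\theta-hp_0$. Since $Ah=-b$,

$$\omega\dot w=Aw+(1-\chi)G\theta-\dot\omega D\theta+b(p-p_0).$$

The boundedness of $\theta$ and the inequality $1-\chi\le\rho/R$ give

$$\omega\frac{d}{dt}\|w\|\le-4a\|w\|+C_1\rho+o(1).$$

Hence $Y=(C_1+1)\ln\omega-\|w\|$ satisfies

$$\omega\dot Y\ge\rho+4a\|w\|-o(1).$$

Suppose $|p_0|>M_0$. As $|\zeta|\ge(|p_0|-\|H\|\|w\|)/M$, the sum $\rho+4a\|w\|$ is bounded away from zero near $t_0$. So $Y$ increases on each component of $\Omega$ near $t_0$. Because $w$ is bounded, $\omega$ cannot tend to zero at the right end of such a component.

A whole left neighbourhood of $t_0$ therefore lies in $Z$. There $x=0$, and (7) gives $|p|\le M$ almost everywhere. This contradicts continuity.

**Step 2: $\theta$ is continuous.** Rewrite the equation of Step 1 as

$$\omega\dot w=(A_0-\chi G-\dot\omega D)w+\big[(1-\chi)G-\dot\omega D\big]hp_0+b(p-p_0).$$

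Step 1 gives $M_0\max(|\zeta|-1,0)\le\|H\|\|w\|+o(1)$. By the fourth condition in (5), the middle term has norm at most $a\|w\|+o(1)$. With (9),

$$\omega\frac{d}{dt}\|w\|\le-2a\|w\|+o(1).$$

Lemma 3, with $\mu=0$ and arbitrarily small $c$, shows that $\theta\to hp_0$. So the extended $\theta$ is continuous.

On $Z$ we now have $|\zeta|=|p|/M\le1$, and thus $\chi=1$ near $t_0$. The equation $\dot\omega=\rho-g$ has a continuous right-hand side, so $\omega\in C^1$ and $\dot\omega=0$ on $Z\cap\mathcal I$. If $j=0$, go to Step 5. In Steps 3 and 4, $j\ge1$.

**Step 3: the layer opens flatly.** Write $f\prec\omega$ if $f=O(\omega^{1-\eta})$ for every $\eta\in(0,1)$. We prove that $\dot\omega\prec\omega$. Near $t_0$,

$$\omega\dot\theta=\Phi(\theta,p,M)+gD\theta,\qquad \Phi(\theta,p,M)=\big[A-\rho(|H\theta|/M)D\big]\theta+bp. \tag{13}$$

The map $\Phi$ is smooth. The function $\rho$ and its derivative vanish on $[0,1]$, so $\Phi=0$ and $\partial_\theta\Phi=A$ at $(hp_0,p_0,M_0)$. The implicit function theorem gives a $C^j$ curve $\theta^\circ(t)$ near $t_0$ with

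$$\Phi(\theta^\circ(t),p(t),M(t))=0. \tag{14}$$

By local uniqueness and Step 1, $\theta^\circ=hp$ on $Z$.

Put $e=\theta-\theta^\circ$. Since $\partial_\theta\Phi$ is close to $A$, equations (13) and (14) give

$$\omega\frac{d}{dt}\|e\|\le-3a\|e\|+C(g+\omega).$$

Fix $\eta\in(0,1)$ and let $W=\omega^{\eta-1}\|e\|$. Then

$$\omega\dot W\le-\big(3a+(1-\eta)\dot\omega\big)W+C_\eta,$$

and $\omega^{1-\eta}W$ is bounded. By Lemma 3, $W$ is bounded near $t_0$. Consequently the function $\rho^\circ(t)=\rho(|H\theta^\circ(t)|/M(t))$ satisfies

$$|\dot\omega-\rho^\circ|\le C_2\,\omega^{1-\eta} \tag{15}$$

on a neighbourhood of $t_0$. This includes the points of $Z$, where all three quantities vanish.

Take $t$ close to $t_0$ with $q=\rho^\circ(t)>0$. The function $(\rho^\circ)^\eta$ is Lipschitz. Hence $\rho^\circ\ge q/2$ on $[t-cq^\eta,t]$, for some $c>0$ independent of $t$. This interval lies in the neighbourhood where (15) holds, because $q\to0$ as $t\to t_0$.

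Either $q\le4C_2\omega(t)^{1-\eta}$, or (15) gives $\dot\omega(t)>q/4$. In the second case, $\omega$ decreases as time runs backward, so (15) gives $\dot\omega\ge q/4$ on the whole interval. Since $\omega\ge0$, it follows that $\omega(t)\ge cq^{1+\eta}/4$.

In both cases $q=O(\omega(t)^{1-\eta})$. Together with (15), this proves

$$\dot\omega\prec\omega,\qquad \rho=\dot\omega+g\prec\omega. \tag{16}$$

**Step 4: higher derivatives.** We prove by induction on $i=0,\dots,j$ that

$$e,\dot e,\dots,e^{(i)}\to0,\qquad \dot\omega,\dots,\omega^{(i+1)}\prec\omega. \tag{17}$$

The $m$th derivative of the function $g$ is $O(\omega^{1-m-\eta})$ for every $\eta>0$. In the chain rule it is multiplied by $m$ derivatives of $\omega$. Thus (17) also implies

$$(g\circ\omega)^{(m)}\prec\omega\qquad(0\le m\le i+1). \tag{18}$$

Steps 2 and 3 give the case $i=0$. Assume the case $i-1$, and differentiate (13) $i$ times:

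$$\begin{aligned}\omega\theta^{(i+1)}={}&(\partial_\theta\Phi+gD-i\dot\omega I)\theta^{(i)}+Q_i(t,\theta,\dots,\theta^{(i-1)})\\&-\sum_{m=2}^i\binom im\omega^{(m)}\theta^{(i+1-m)}+\sum_{m=1}^i\binom im(g\circ\omega)^{(m)}D\theta^{(i-m)}.\end{aligned} \tag{19}$$

Here $Q_i$ collects the remaining chain rule terms of $\Phi$. It is continuous because $p,M\in C^i$. Both sums tend to zero by the induction hypothesis.

Put $v_i=(\theta^\circ)^{(i)}(t_0)$. Differentiating (14) $i$ times produces the same function $Q_i$, evaluated along $\theta^\circ$. The induction hypothesis therefore shows that the term $Q_i$ in (19) tends to $-Av_i$. Hence $w_i=\theta^{(i)}-v_i$ satisfies

$$\omega\frac{d}{dt}\|w_i\|\le-(3a+i\dot\omega)\|w_i\|+o(1).$$

Moreover, $\omega\theta^{(i)}$ is bounded. This follows from (13) if $i=1$, and from (19) with index $i-1$ otherwise. So $\omega^i\|w_i\|$ is bounded, and Lemma 3 with $\mu=i$ gives $w_i\to0$. That is, $e^{(i)}\to0$.

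The derivatives of $\theta$ up to order $i$ are now bounded. For any integer $m>i$, write $\rho=(\rho^{1/m})^m$. Since $\rho^{1/m}$ is smooth, the $i$th time derivative of $\rho(|\zeta|)$ is $O(\rho^{1-i/m})$. As $m$ is arbitrary, (16) shows that this derivative is $\prec\omega$. The induction hypothesis gives $(g\circ\omega)^{(i)}\prec\omega$. Hence $\omega^{(i+1)}\prec\omega$, and the induction is complete.

**Step 5: gluing across $Z$.** If $j\ge1$, Steps 3 and 4 apply with the same $\theta^\circ$ at every point of $Z$ near $t_0$. By (17), (18) and Lemma 4, both $e$ and $g\circ\omega$ are $C^j$ there. So $\theta$ and $g\circ\omega$ are $C^j$. For $j=0$ this is Step 2. It follows from $\dot\omega=\rho-g$ that $\omega\in C^{j+1}$.

On $\Omega$, near $t_0$,

$$\dot x=A_0\omega^D\theta+bp-\omega^{D-I}G\theta,\qquad \frac{d}{dt}(\omega\theta)=\dot\omega\theta+(A-\dot\omega D)\theta+bp.$$

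Both right-hand sides are $C^j$ across $Z$. Both vanish on $Z$, since $Ah=-b$ and $b^TGh=b^T(A_0-A)h=1$. By Lemma 4, they are the derivatives of $x$ and $\omega\theta$ on $Z$ as well. Thus $x,\omega\theta\in C^{j+1}$. ∎

**Remark 1.** Part (ii) requires no relation between $p$ and $M$, and it assumes nothing about the closed set $Z$. The instants at which sliding is reached or lost are allowed to accumulate.

## III. Controller and Observer Design

### A. System transformation

Take $l,K,A_o,A_c$ from Lemma 2. Since $A_o$ is Hurwitz, $l_n>0$. Put $\bar l=(l_1,\dots,l_r)^T$ and $\bar c=-A_c^{-1}\bar l$. The controller has states $z\in\mathbb R^n$ and $\omega$, with $z(0)$ arbitrary and $0<\omega(0)\le1$. It forms

$$\sigma_0=\frac{y-z_1}{\omega^n},\qquad \sigma=\Big(\frac{z_i}{\omega^{n+1-i}}\Big)_{i=1}^r,\qquad \zeta=\frac{\psi(\omega)\,l_n}{M}\,(\sigma_0,\ \sigma-\bar c\sigma_0),$$

and applies

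$$\begin{aligned}u&=-z_n-\omega\,\chi(|\zeta|)K^T\sigma,\\ \dot z&=J_nz+\mathbf e_ru+\chi(|\zeta|)\,\omega^{D_o-I}l\,\sigma_0,\\ \dot\omega&=\rho(|\zeta|)-g(\omega).\end{aligned} \tag{20}$$

The control extends continuously to $\omega=0$ by $u=-z_n$.

Define the error vector

$$x=(y-z_1,\ \dots,\ y^{(r-1)}-z_r,\ d-z_n,\ z_1,\ \dots,\ z_r)^T.$$

Then (3) and (20) take the form (6), with $p=\dot d$, $b=\mathbf e_n$ and

$$A_0=\begin{bmatrix}J_n&0\\0&J_r\end{bmatrix},\quad D=\begin{bmatrix}D_o&0\\0&D_c\end{bmatrix},\quad A=\begin{bmatrix}A_o&0\\\bar l\mathbf e_1^T&A_c\end{bmatrix},\quad H\theta=l_n(\sigma_0,\sigma-\bar c\sigma_0).$$

Property (H1) is immediate. For (H2), the measured coordinates of $\theta$ are $(\sigma_0,\sigma)$, and $b^TG\theta=l_n\sigma_0$. Solving $Ah=-b$ gives $\sigma_0=1/l_n$ and $\sigma=\bar c/l_n$, so $Hh=\mathbf e_1$. Property (H3) holds for the inner product with matrix $\operatorname{diag}(cP_o,P_c)$ and $c$ large, by Lemma 2 and the triangular form of $A$.

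The original variables are recovered from

$$y^{(i-1)}=x_i+x_{n+i}\quad(1\le i\le r),\qquad u+d=x_n-\omega\chi K^T\sigma. \tag{21}$$

We also need the observer part on its own, with the data

$$A_0=J_n,\qquad D=D_o,\qquad A=A_o,\qquad H=l_n\mathbf e_1^T,\qquad b=\mathbf e_n. \tag{22}$$

These satisfy (H1)–(H3) for the same reasons. Fix the constants in (5) so that they serve both sets of data. They do not depend on the disturbance or on any order of smoothness.

### B. Controller design with constant gain

**Theorem 1.** *Consider (3) under Assumption 1, with the controller (20) and a constant $M>0$. All solutions exist on $[0,\infty)$, and the following statements hold.*

*(i) The controller preserves regularity.*

*(ii) If $|\dot d|\le\delta$ and $M\ge\Gamma\delta$, then $y=0$ and $u=-d$ for all*

$$t\ge\frac1{3a}\ln^+\frac{2\|H\|\,\|\omega(0)^{-D}x(0)\|}{M}+\frac1{2\gamma}.$$

*(iii) On an open interval where $d$ is $C^1$, we have $\omega>0$ whenever $|\dot d|>M$. Once $\omega=0$ there, it stays zero as long as $|\dot d|<M$.*

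*Proof.* Existence and (ii) follow from Proposition 1 and (21).

For (i), it suffices to treat finite $k$. Proposition 1(ii), with $j=k-1$, gives $x,\omega,\omega\theta\in C^k$. So $z_1,\dots,z_r$ and $z_n=d-x_n$ are $C^k$. On $\Omega$, (21) expresses $u+d$ as a smooth function of $(x,\omega,M)$. Near $Z$ we have $\chi=1$, so $u+d$ is a linear function of $(x,\omega\theta)$. Hence $u\in C^k$.

The first assertion of (iii) is contained in Proposition 1(ii). If $\omega(t_0)=0$ and $|\dot d(t_0)|<M$, continuity of $\theta$ gives $|\zeta|<1$ near $t_0$. Then $\dot\omega\le0$ near $t_0$. Since $Z$ is closed, the second assertion follows. ∎

**Remark 2.** For $r=1$, two controller states are enough. With $\zeta=\psi(\omega)l_2y/(M\omega^2)$, take

$$u=-v-l_1\chi\,y/\omega,\qquad \dot v=l_2\chi\,y/\omega^2,\qquad \dot\omega=\rho-g(\omega).$$

The vector $(y,d-v)$ satisfies (6) with the data (22), so the same proof applies. This law adds a single state to the structure excluded by Lemma 1.

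### C. Controller design with an unknown bound

A gain driven only by $\rho(|\zeta|)$ could approach the level it needs without ever passing it. To create a margin, we run a second observer with a lower threshold $\tilde M$:

$$\begin{aligned}\dot{\tilde z}&=J_n\tilde z+\mathbf e_ru+\chi(|\tilde\zeta|)\,\tilde\omega^{D_o-I}l\,\tilde\sigma_0,&\tilde\sigma_0&=(y-\tilde z_1)/\tilde\omega^n,\\ \dot{\tilde\omega}&=\rho(|\tilde\zeta|)-g(\tilde\omega),&\tilde\zeta&=\psi(\tilde\omega)\,l_n\tilde\sigma_0/\tilde M,\end{aligned} \tag{23}$$

where $0<\tilde\omega(0)\le1$. Its error $\tilde x=(y,\dots,y^{(r-1)},d)^T-\tilde z$ satisfies (6) with the data (22). Write $\tilde\rho=\rho(|\tilde\zeta|)$. The adaptation law is

$$\dot M=\kappa(\rho+\tilde\rho),\qquad \tilde M=\frac{M}{2\Gamma},\qquad \kappa>0,\quad M(0)>0. \tag{24}$$

As in [1], the gain grows at a bounded rate while the error is outside a dead zone. Here the dead zone shrinks with the layer.

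**Theorem 2.** *Consider (3) under Assumption 1, with the controller (20), (23), (24). All solutions exist on $[0,\infty)$, and the following statements hold.*

*(i) The controller preserves regularity.*

*(ii) If $\dot d$ is bounded, then $M$ is bounded, and $y,\dots,y^{(r-1)}$ and $u+d$ tend to zero.*

*(iii) If $\dot d$ is bounded and uniformly continuous, then $y=0$ and $u=-d$ after a finite time.*

*Neither the bound nor the modulus of continuity is used by the controller.*

*Proof.* The identity $\dot M=\kappa(\dot\omega+g(\omega)+\dot{\tilde\omega}+g(\tilde\omega))$ survives Filippov convexification. Hence (24) holds almost everywhere, with $\rho=0$ where $\omega=0$ and $\tilde\rho=0$ where $\tilde\omega=0$. Since $0\le\dot M\le2\kappa R$, Proposition 1 applies to both error systems and gives global existence.

(i) Let $d\in C^k$ on an interval, with $k$ finite. Suppose $M\in C^j$ there for some $j\le k-1$; this is true for $j=0$. By Proposition 1(ii), $\rho$ and $\tilde\rho$ are $C^j$, so $M\in C^{j+1}$. By induction, $M\in C^k$. The proof of Theorem 1(i) now applies. It gives $y\in C^{k+r}$ through (3), and Proposition 1(ii) gives $\tilde x,\tilde\omega\in C^k$. Hence $\tilde z\in C^k$ too.

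(ii) Let $|\dot d|\le\delta$. By (11), after some time $T_*$ both systems satisfy

$$|H\theta|\le\tfrac12\tilde M(0)+\tfrac12\Gamma\delta$$

wherever their layers are open. After $T_*$, therefore, both $\rho$ and $\tilde\rho$ vanish whenever $M\ge2\Gamma^2\delta$. Thus

$$M(t)\le\max\{M(0)+2\kappa RT_*,\ 2\Gamma^2\delta\}.$$

So $M$ has a finite limit $M_\infty$, and $\rho,\tilde\rho$ are integrable on $[0,\infty)$.

The equation $\dot\omega=\rho-g(\omega)$ now shows that $g(\omega)$ is integrable and that $\omega$ converges. The limit must be zero. Since $\theta$ is bounded by (11), $x\to0$. Likewise $\tilde\omega\to0$ and $\tilde x\to0$. The claim follows from (21).

(iii) There is a constant $C$ such that $s\chi(s)\le\frac32+C\rho(s)$ for all $s\geq 0$. Once $\tilde\omega\le1/2$, equations (6) and (7) for the second observer give

$$|\dot d-\dot{\tilde x}_n|\le\tilde M\left(\tfrac32+C\tilde\rho\right).$$

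Integrate over $[t,t+\tau]$ for a fixed $\tau>0$. Since $\tilde x\to0$ and $\tilde\rho$ is integrable,

$$\limsup_{t\to\infty}\left|\frac1\tau\int_t^{t+\tau}\dot d\,ds\right|\le\frac{3M_\infty}{4\Gamma}.$$

Letting $\tau\to0$ and using uniform continuity gives the same bound for $\limsup|\dot d|$. Hence there is $t_1$ such that $\Gamma|\dot d(t)|\le M(t_1)$ for all $t\ge t_1$. Proposition 1(i), applied from $t_1$, completes the proof. ∎

**Remark 3.** If $\dot d$ is bounded but not uniformly continuous, Theorem 2 claims only asymptotic convergence. By Proposition 1, any prescribed positive $C^\infty$ gain $M(t)\to\infty$ gives finite-time convergence in that case and preserves regularity. The price is an unbounded gain.

### D. The design of an observer

**Theorem 3.** *Let (3) satisfy Assumption 1 and be driven by any known, locally bounded, measurable input $u$. Run (23) with a constant $\tilde M>0$, and put $\hat d=\tilde z_n$. Then $\hat d$ is $C^k$ on every open interval where $d$ is $C^k$, for $1\le k\le\infty$. If $|\dot d|\le\delta$ and $\tilde M\ge\Gamma\delta$, then $\tilde z=(y,\dots,y^{(r-1)},d)^T$ after a finite time.*

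*Proof.* The equation for $\tilde x$ does not contain $u$, and $\hat d=d-\tilde x_n$. Apply Proposition 1. ∎

The estimate is thus as smooth as the disturbance even when the plant is driven by a relay. With $u=0$, system (23) is an exact differentiator of order $r$.

## IV. Noise Accuracy and Application

### A. Accuracy under measurement noise

**Theorem 4.** *Let $|\dot d|\le\delta$, and use (20) with a positive constant $M\ge\Gamma\delta$. Suppose the controller measures $y+\nu$, where $\nu$ is measurable and $|\nu|\le N$. There are constants $C,N_0>0$, depending only on the design, such that for $0<N\le N_0M$ every solution satisfies, after a finite time,*

$$|y^{(i)}|\le C\,M^{\frac{i}{r+1}}N^{\frac{r+1-i}{r+1}},\qquad i=0,\dots,r.$$

*Proof.* Put $\lambda=(N/M)^{1/n}$, and take $N_0\le\lambda_0^n$. Since $\delta\le M$, Lemma 5 gives global existence and $\|\theta_\lambda\|\le C_1M$ after some time $t_1$. It remains to bound $\omega$.

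Let $Q\ge1$, and consider an interval starting at $t_2\ge t_1$ on which $\omega\ge Q\lambda$. There

$$\|\theta(t_2)\|\le C_2M,\qquad \|\theta^\nu-\theta\|\le C_3M/Q^n,$$

with constants independent of $Q$. The noise adds $-\chi G(\theta^\nu-\theta)$ to (8), and (9) remains valid. With $\tau=\int_{t_2}^tds/\omega$, we obtain

$$|\zeta(t)|\le C_2\|H\|e^{-3a\tau}+\tfrac12+C_4/Q^n.$$

Fix $Q$ so that the last term is at most $1/4$. Then fix $\tau_0>0$ so that the first term is at most $1/4$ for $\tau\ge\tau_0$.

While $\tau\le\tau_0$, the inequality $d(\ln\omega)/d\tau\le R$ gives $\omega\le e^{R\tau_0}\omega(t_2)$. Afterwards, $\dot\omega=-g(\omega)$. Since $\tau\ge t-t_2$, the interval has length at most $\tau_0+1/(2\gamma)$.

Thus $\omega$ falls to $Q\lambda$ or below in finite time, and every later excursion stays below $Qe^{R\tau_0}\lambda$. For small $N_0$, this bound is at most $1/2$, so $\chi K^T\sigma=O(M)$. Also, $x=(\omega+\lambda)^D\theta_\lambda$ gives $x_i=O(M\lambda^{D_{ii}})$. The result follows from (21). ∎

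These are the powers of $N$ that are familiar from homogeneous higher-order sliding modes [6].

### B. Attitude tracking of the helicopter

**Corollary 1.** *In (1), let the references and the functions $d_i(t,\alpha,\dot\alpha,\beta,\dot\beta)$ be $C^\infty$. Apply (2) without voltage limits. Generate $u_\alpha$ and $u_\beta$ from the two angle errors by two copies of (20), (23), (24) with $r=2$. Then $V_f$ and $V_b$ are $C^\infty$ for as long as the solution exists with $\cos\beta\ne0$.*

*Suppose also that this lasts for all $t\ge0$, and that $\dot d_1,\dot d_2$ are bounded and uniformly continuous along the solution. Then both gains are bounded, and both tracking errors vanish after a finite time.*

*Proof.* The controls are continuous, so the plant state is $C^1$. If the plant state is $C^k$, then $d_1,d_2$ are $C^k$ functions of time. Theorem 2(i), whose proof is valid on any interval of existence, gives $u_\alpha,u_\beta\in C^k$. By (3), the plant state is then $C^{k+1}$. Induction and (2) show that the voltages are $C^\infty$. The remaining claims follow from Theorem 2(ii) and (iii). ∎

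## V. Conclusion

For an integrator chain with known input gain, one finite-dimensional output feedback gives exact disturbance rejection with a control as smooth as the disturbance. Smoothness survives both reaching and losing the sliding mode. With a sufficient gain, the settling time is logarithmic in the initial error. With an unknown bound, a bounded adaptive gain gives finite-time convergence when $\dot d$ is bounded and uniformly continuous.

The smoothness results concern noise-free solutions in continuous time, and the noise estimate is proved for constant gain. Sampling, actuator dynamics and uncertain input gains are not treated. The constants in (5) have not been optimized or tested experimentally.

## References

[1] X. Wang, Z. Li, Z. He and H. Gao, "Adaptive fast smooth second-order sliding mode control for attitude tracking of a 3-DOF helicopter," arXiv:2008.10817, 2020.

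[2] A. Levant, "Sliding order and sliding accuracy in sliding mode control," *Int. J. Control*, vol. 58, 1993.

[3] J. A. Moreno and M. Osorio, "A Lyapunov approach to second-order sliding mode controllers and observers," *Proc. IEEE Conf. Decision and Control*, 2008.

[4] Y. Shtessel, M. Taleb and F. Plestan, "A novel adaptive-gain supertwisting sliding mode controller: Methodology and application," *Automatica*, vol. 48, 2012.

[5] Y. Shtessel, I. Shkolnikov and A. Levant, "Smooth second-order sliding modes: Missile guidance application," *Automatica*, vol. 43, 2007.

[6] A. Levant, "Higher-order sliding modes, differentiation and output-feedback control," *Int. J. Control*, vol. 76, 2003.

[7] A. Levant and L. Alelishvili, "Integral high-order sliding modes," *IEEE Trans. Autom. Control*, vol. 52, 2007.

[8] R. Aldana-López, R. Seeber, H. Haimovich and D. Gómez-Gutiérrez, "Optimal robust exact first-order differentiators with Lipschitz continuous output," arXiv:2404.05863, 2024.

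[9] Y. Song, Y. Wang, J. Holloway and M. Krstic, "Time-varying feedback for regulation of normal-form nonlinear systems in prescribed finite time," *Automatica*, vol. 83, 2017.

[10] J.-J. E. Slotine, "Sliding controller design for non-linear systems," *Int. J. Control*, vol. 40, 1984.

[11] R. W. Brockett and D. Liberzon, "Quantized feedback stabilization of linear systems," *IEEE Trans. Autom. Control*, vol. 45, 2000.

[12] T. Berger, "Input-constrained funnel control of nonlinear systems," *IEEE Trans. Autom. Control*, vol. 69, 2024.

[13] L. Praly and Z.-P. Jiang, "Linear output feedback with dynamic high gain for nonlinear systems," *Systems & Control Letters*, vol. 53, 2004.

[14] R. Seeber and H. Haimovich, "Optimal robust exact differentiation via linear adaptive techniques," arXiv:2111.12638, 2021.

[15] A. F. Filippov, *Differential Equations with Discontinuous Righthand Sides*. Kluwer, 1988.
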